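# On the Metastability of Fractional Noise Injection at Small Hurst Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlating the noise injected into gradient descent has been proposed as a way to explore non-convex landscapes. For fractional Brownian noise, known bounds and simulations suggest that a smaller Hurst parameter $H$ gives a faster escape from local minima. We ask how long the dynamics needs to leave a minimum *and stay away*, and prove that the trend reverses. Fix the noise amplitude $\sigma$, and let $H$ and the step size $\eta$ tend to zero. Local averages of the iterates then follow the gradient flow of a Gaussian smoothing of the loss, and remain in the first minimum they reach for a time $\exp(\Theta(1/(H+\eta)))$. For $\eta=o(H)$, which includes continuous time, we prove an Arrhenius law with temperature $\sigma^2H$. Its barrier is given by a variational problem in the critical Sobolev space $\dot H^{1/2}$. For regular wells, the barrier is the squared width up to a logarithmic factor, whatever the depth.

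## 1 Introduction

Artificial noise is a standard device for moving gradient methods out of saddle points and poor minima [7]. Lucchi et al. [11] proposed to draw it from a fractional Brownian motion (fBM). Their method, fractional perturbed gradient descent (fPGD), interpolates between independent perturbations ($H=\frac12$) and the Anti-PGD method of [14] ($H=0$). For linear drifts, they gave bounds of order $H^{-1/2}$ on the expected supremum of the process, and interpreted this growth as better exploration. In their experiments, a smaller $H$ led to faster passages between minima.

A supremum does not distinguish a brief spike from a lasting move. An optimizer benefits from a new basin only if it remains there.

**Contribution.** The question we study is: *as $H\to0$ at fixed amplitude, how long does fPGD take to move to another minimum and stay there?* We first identify the limiting dynamics (Theorem 1). We then show that the escape time is exponential in $1/(H+\eta)$, for any relative size of $H$ and $\eta$ (Theorem 2). Our main result gives the exact exponent when $\eta=o(H)$ (Theorem 3). Finally, we show that this exponent measures width rather than depth (Theorem 4). Section 5 contains examples, including the benchmark of [11]. The proofs are in Appendix A.

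## 2 Related work

**Escape under fractional noise.** Apart from [11], the closest work is that of Sliusarenko et al. [17]. They simulated first passages out of a truncated quadratic well and found them to accelerate as $H$ decreases. Meerson and Sasorov [12] computed optimal fluctuations in confining potentials at fixed $H$. The dependence of solutions on $H$ in the interior of $(0,1)$ is studied in [9, 16]. We know of no earlier result on escape times of nonlinear systems as $H\to0$.

**Zero Hurst parameter.** The noise itself has two known limits. Its point values converge to a shifted family of independent Gaussians [2]. After recentering and division by $\sqrt H$, it converges to a log-correlated field [13]; see also [5]. Both limits appear in our results: the first changes the landscape, and the second drives the transitions. Hairer and Weber [6] found a related effect for the stochastic Allen–Cahn equation, where small scales of the noise modify the finite-time rate function.

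**Smoothing and metastability.** After a change of variables, Anti-PGD is stochastic gradient descent on a smoothed loss [14]; see also [8, 19]. For such Markov chains, the step size acts as a temperature [1]. We borrow the notion of a quasi-potential and the idea of repeated escape attempts from Freidlin–Wentzell theory [4]. That theory does not apply here, since our noise is neither Markovian nor small. Its supremum diverges, and the limiting action does not control the uniform norm.

## 3 Background

**Fractional Brownian motion.** Let $B^H$ have $d$ independent centered Gaussian coordinates, each with covariance $\frac12(|t|^{2H}+|s|^{2H}-|t-s|^{2H})$.

**Fractional perturbed gradient descent.** Given a loss $f:\mathbb R^d\to\mathbb R$, a starting point $x_0$ and $\sigma>0$, fPGD is the iteration
$$x_{n+1}=x_n-\eta\nabla f(x_n)+\sigma\big(B^H_{(n+1)\eta}-B^H_{n\eta}\big).$$
Put $[t]=\eta\lfloor t/\eta\rfloor$ and $X_t=x_{\lfloor t/\eta\rfloor}$. Then
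$$X_t=x_0-\int_0^{[t]}\nabla f(X_s)\,ds+\sigma B^H_{[t]}.\tag{1}$$
We also allow $\eta=0$ with $[t]=t$, which gives the equation $dX=-\nabla f(X)\,dt+\sigma\,dB^H$. All limits are taken as $H+\eta\to0$, with $H>0$ and with $f,x_0,\sigma$ fixed.

**The smoothed loss.** Define
$$F(x)=\mathbb E f\big(x+\sigma\xi/\sqrt2\big),\qquad \xi\sim\mathcal N(0,I_d).$$
We assume throughout that:

- $\nabla f$ is $\Lambda$-Lipschitz, and $\langle x,\nabla f(x)\rangle\ge c_1|x|^2-c_2$ with $c_1>0$;
- all critical points of $F$ are nondegenerate, and $F$ has at least two local minima.

Then $\nabla F$ is $\Lambda$-Lipschitz, and both $\nabla F-\nabla f$ and $\nabla^3F$ are bounded. Every trajectory of the gradient flow $\varphi_t$ of $F$ converges to one of finitely many critical points. The basins of the local minima are open, and by the stable manifold theorem their union has full measure. From now on, "minimum" means a local minimum of $F$.

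## 4 Analysis

### 4.1 Preliminaries

We locate the optimizer by averaging its iterates over short blocks. Fix $0<b\le1/(4\Lambda)$, and assume that $b/\eta$ is an integer when $\eta>0$. Set
$$\bar X_k=\frac1b\int_{kb}^{(k+1)b}X_t\,dt.$$
Fix also a radius $0<r\le r_0/2$, where $r_0=r_0(F,b)$ is specified in Appendix A.2.

**Definition 1 (Escape and transition times).** Let $k_0$ be the first index at which $\bar X_k$ is within distance $r$ of a minimum, and call that minimum $m^*$. For $L\ge1$:

- $\tau_L$ is the first $k\ge k_0$ such that $\bar X_k,\dots,\bar X_{k+L-1}$ are all farther than $r$ from $m^*$;
- $\tau'_L$ is the first $k\ge k_0$ such that these $L$ averages are all within $r$ of one minimum other than $m^*$.

**Definition 2 (Barrier).** The cost of a control $h\in L^1_{\rm loc}(\mathbb R;\mathbb R^d)$ is
$$I(h)=\frac1{4\pi^2}\iint_{\mathbb R^2}\frac{|h(t)-h(s)|^2}{|t-s|^2}\,ds\,dt.$$
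A path $y$ is *driven by* $h$ if $y-h$ is locally absolutely continuous with derivative $-\nabla F(y)$. We say that $y$ tends to $m$ if $\int_t^{t+1}|y-m|\to0$. The path *escapes from* $m$ if it tends to $m$ at $-\infty$ but not at $+\infty$. The barrier of a minimum $m$ is
$$V(m)=\inf\{I(h):\ \text{some path driven by $h$ escapes from } m\}.$$

### 4.2 Escape times

**Theorem 1 (Zero-Hurst limit).** *Let $(\xi_t)_{t\ge0}$ be independent $\mathcal N(0,I_d)$ vectors. The finite-dimensional distributions of $X$ converge to those of*
$$\varphi_t\big(x_0-\sigma\xi_0/\sqrt2\big)+\sigma\xi_t/\sqrt2 .$$
*Moreover, $k_0$ is bounded in probability, and $\mathbb P(m^*=m)$ converges to the $\mathcal N(x_0,\frac{\sigma^2}2I_d)$-measure of the basin of $m$.*

Thus a local minimum of $f$ that is removed by smoothing does not trap the averages at all. The minima that survive trap them for an exponentially long time.

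**Theorem 2 (Upper and lower bounds, any step size).** *There are constants $0<c<C<\infty$ such that, for every $L\ge1$,*
$$\mathbb P\Big(e^{c/(H+\eta)}\le\tau_L\le\tau'_L\le e^{C/(H+\eta)}\Big)\to1.$$

For the exact exponent of $\tau_L'$ we use the following condition.

**(S)** Every critical point of $F$ that is not a minimum lies in the closure of at least two basins.

Condition (S) holds automatically if $d=1$, or if $f$ is a sum of functions of one coordinate each.

**Theorem 3 (Arrhenius law in the Hurst parameter).** *Assume $\eta/H\to0$. For every $\delta>0$ there is $L_0$ such that, for every $L\ge L_0$,*
$$\mathbb P\left(\exp\frac{V(m^*)-\delta}{\sigma^2H}\le\tau_L\le\exp\frac{V(m^*)+\delta}{\sigma^2H}\right)\to1.$$
*Under (S), the same holds for $\tau'_L$.*

**Remark 1 (Visiting and staying).** Apply Theorem 1 at many distinct times in $(0,\epsilon)$. It shows that $X$ hits any given nonempty open set before time $\epsilon$ with probability tending to one. First passage times therefore tend to zero, in line with [11, 17], while the transition times diverge. The large supremum comes from spikes, which the drift feels only through the replacement of $f$ by $F$.

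**Remark 2 (Two temperatures).** By Theorem 2, $\log\tau_L$ has order $1/H$ when $H\gg\eta$. Once $H\lesssim\eta$, it has order $1/\eta$, as the Markovian theory suggests for Anti-PGD. On the scale of escape times, the crossover to Anti-PGD thus takes place at $H\asymp\eta$.

### 4.3 The barrier

For Brownian noise, the barrier is the depth of the well. To describe $V$, we separate the width of a well from its curvature.

**Definition 3 (Regular well).** Let $\beta\ge1$. A minimum $m$ is *$\beta$-regular with width $w$ and curvature $\lambda$* if:

1. for $|x-m|\le w$, we have $\langle x-m,\nabla F(x)\rangle\ge\lambda|x-m|^2$ and $|\nabla F(x)|\le\beta\lambda w$;
2. some segment of length at most $\beta w$ joins $m$ to a point outside its basin, and $|\nabla F|\le\beta\lambda w$ on this segment.

Every minimum is regular for some $\beta,w,\lambda>0$. Its depth, the infimum of $F-F(m)$ over the boundary of the basin, lies between $\lambda w^2/2$ and $\beta^2\lambda w^2$.

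**Theorem 4 (Width, not depth).** *The barrier is unchanged when $f$ is multiplied by a positive constant. If $m$ is $\beta$-regular with width $w$ and curvature $\lambda$, then*
$$\frac{c_\beta\,w^2}{\log(2\Lambda/\lambda)}\le V(m)\le C_\beta\,w^2,$$
*where $c_\beta,C_\beta>0$ depend only on $\beta$, and not on the dimension. In particular, $0<V(m)<\infty$.*

## 5 Examples

### 5.1 The Styblinski–Tang function

The first benchmark of [11] is $f(x)=\frac12\sum_i(x_i^4-16x_i^2+5x_i)$. Up to an additive constant, its smoothing is
$$\tfrac12\sum_i\big(x_i^4-(16-3\sigma^2)x_i^2+5x_i\big).$$
Each summand has three distinct critical points exactly when $(16-3\sigma^2)^3>675/8$, that is, when $\sigma<\sigma_c\approx1.97$.

To make the gradient Lipschitz, continue each summand of $f$ outside $[-M,M]$ by its second-order Taylor polynomial at $\pm M$. As $M\to\infty$, each smoothed summand converges in $C^2_{\rm loc}$ to the polynomial above. Its second derivative is even and nondecreasing in $|x_i|$, so no further critical points appear.

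For large $M$ and $\sigma<\sigma_c$, all our theorems therefore apply, with (S). This covers the value $\sigma=1.25$ used in [11]. The simulations there have $H\ge0.1$ and record first passages, so they do not conflict with our results. However, the speed-up they show cannot persist for lasting transitions as $H,\eta\to0$.

### 5.2 A shallow well that traps longer than a deep one

Let $d=1$ and $w\ge1$. Take $f'(x)=-\sin x$ on $[-\pi,0]$ and $f'(x)=-w^{-2}\sin(x/w)$ on $[0,\pi w]$, and continue $f'$ by its tangent lines. The left well has depth $2$, and the right well has depth $2/w$.

For $\sigma$ small enough depending on $w$, the two minima of $F$ are $4$-regular. Their widths are $1$ and $w$, and their curvatures are $\frac12$ and $\frac12w^{-3}$. Theorem 4 gives
$$V(\text{left})\le C,\qquad V(\text{right})\ge c\,w^2/\log(2w).$$
For large $w$, the shallow well holds the optimizer exponentially longer than the deep one.

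## 6 Conclusion

A small Hurst parameter smooths the landscape at a scale set by $\sigma$, and cools the dynamics on that landscape to a temperature of order $H+\eta$. Cooling eventually prevents the escape from every minimum that survives the smoothing. Our results are asymptotic and do not locate the value of $H$ that gives the fastest transitions. When $\eta\gtrsim H$, we have determined the order of $\log\tau_L$ but not its constant.

## Appendix A. Analysis

### A.1 Preliminaries

We rescale time so that $b=1$. This multiplies $f$ and $F$ by $b$, divides $\eta$ by $b$, and leaves $V$ unchanged (see A.5). The amplitude becomes $\sigma_H=\sigma b^H\to\sigma$. We may thus assume $\Lambda\le\frac14$, and also $H\le\frac14$.

Write $W_t=\sigma_HB^H_{[t]}$. The increments of $W$ are stationary under integer shifts. For any path $x$, put $\bar x_k=\int_k^{k+1}x$. Let $\Pi_n$ denote averaging over the intervals $[j/n,(j+1)/n)$. With $\hat h(\omega)=\int e^{-i\omega t}h(t)\,dt$, Plancherel's theorem gives
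$$I(h)=\frac1{4\pi^2}\int|\omega||\hat h(\omega)|^2d\omega\qquad(h\in L^2).$$

We use two known results.

- **Gaussian concentration** [10]. Let $U$ be a centered Gaussian vector in a separable Hilbert space, with covariance operator of norm at most $\varsigma^2$. If $G$ is $1$-Lipschitz, then $\operatorname{Var}G(U)\le\varsigma^2$ and $\mathbb P(G(U)>\mathbb EG(U)+x)\le e^{-x^2/2\varsigma^2}$ for $x>0$.
- **Density** [3]. If $I(h)<\infty$, there are $h_n\in C_c^\infty$ with $I(h_n-h)\to0$.

On an interval of length $\ell$, the squared $L^2$ distance from $h$ to its mean equals $\frac1{2\ell}\iint|h(t)-h(s)|^2$. This is at most $2\pi^2\ell\,I(h)$, and summing over intervals gives
$$\|h-\Pi_nh\|_{L^2}^2\le2\pi^2I(h)/n.\tag{2}$$
Together with Fatou's lemma, these bounds show that $\{I\le v,\ \bar h_0=0\}$ is compact in $L^1_{\rm loc}$.

**Lemma 5 (Covariance).** *Consider one coordinate of $B^H$. Let $\ell>0$ and $\eta\le\ell$. Let $\phi\in L^2$ have compact support and zero integral over each interval $[j\ell,(j+1)\ell]$.*

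*(a) We have $\operatorname{Var}\int\phi(t) B^H_{[t]}\,dt\le(\eta+12H\ell^{1+2H})\|\phi\|_2^2$.*

*(b) If $\eta/H\to0$, then $H^{-1}\operatorname{Var}\int\phi(t) B^H_{[t]}\,dt\to q(\phi):=\frac12\int|\hat\phi|^2|\omega|^{-1}d\omega$.*

*(c) If $\eta>0$ and $(\mu_i)$ is a finite sequence with sum zero, then $\operatorname{Var}\sum_i\mu_iB^H_{i\eta}\ge\frac14\eta^{2H}\sum_i\mu_i^2$.*

*Proof.* We have $|t|^{2H}=2H(1-2H)\int_0^\infty\min(|t|,a)\,a^{2H-2}da$ and $\min(|t|,a)=a-(a-|t|)_+$. For a compactly supported signed measure $\mu$ of total mass zero, this gives
$$\operatorname{Var}\int B^Hd\mu=H(1-2H)\int_0^\infty a^{2H-2}Q(a)\,da,\qquad Q(a)=\int_{\mathbb R}\mu([x,x+a))^2dx,\tag{3}$$
a form of the representation in [18]. If $\mu$ is carried by the grid, with masses $\mu_i$, then $Q(a)=a\sum\mu_i^2$ for $a\le\eta$. This range contributes $\frac{1-2H}2\eta^{2H}\sum\mu_i^2$ to (3), which proves (c).

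Now let $\mu$ be the image of $\phi\,dt$ under $t\mapsto[t]$. Then $\sum\mu_i^2\le\eta\|\phi\|_2^2$, so the range $a\le\eta$ contributes at most $\eta\|\phi\|_2^2$.

Let $\Phi$ be the compactly supported primitive of $\phi$. Let $x^+$ be the least grid point $\ge x$, with $x^+=x$ if $\eta=0$. Then
$$\mu([x,x+a))=\Phi((x+a)^+)-\Phi(x^+),\qquad \Phi(x^+)^2\le\ell\int_{x-\ell}^{x+\eta}\phi^2.$$
By Cauchy–Schwarz, $Q(a)\le\min(4a^2,8\ell^2)\|\phi\|_2^2$ for $a>\eta$. Splitting (3) at $a=\ell$ gives (a). For (b), the range $a\le\eta$ contributes $o(H)$. Dominated convergence on the remaining range gives the limit
$$\int_0^\infty a^{-2}\|\Phi(\cdot+a)-\Phi\|_2^2\,da=2\pi^2I(\Phi)=q(\phi).\qquad\square$$

### A.2 The controlled flow

Let $T\ge1$. Suppose a bounded function $e$ satisfies $|e_t-e_0|\le\Lambda\int_0^t|e|+\delta$ on $[0,T]$. Gronwall's inequality gives $|e_t|\le(|e_0|+\delta)\exp(\Lambda t)$. Since $\Lambda\le\frac14$, it follows that $|\bar e_0-e_0|\le0.3(|e_0|+\delta)+\delta$. Hence
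$$\sup_{[0,T]}|e|\le C_T(|\bar e_0|+\delta).\tag{4}$$

For a fixed control $h$, the same computation shows that the map $(y-h)(0)\mapsto\bar y_0$ is the identity plus a contraction. So each value of $\bar y_0$ determines exactly one path driven by $h$. For paths $y,\tilde y$ driven by $h,\tilde h$, apply (4) to $(y-h)-(\tilde y-\tilde h)$. Adding a constant to a control has no effect, so
$$\|y-\tilde y\|_{L^1[0,T]}\le C_T\Big(|\bar y_0-\bar{\tilde y}_0|+\inf_{c\in\mathbb R^d}\|h-\tilde h-c\|_{L^1[0,T]}\Big).\tag{5}$$
The same holds with $[-T,T]$ in place of $[0,T]$.

Let $\Psi$ be the map $\bar y_0\mapsto\bar y_1$ for $h=0$. It is Lipschitz, and it is conjugate to $\varphi_1$ through $x\mapsto\int_0^1\varphi_t(x)dt$. At a minimum $m$ we have $D\Psi(m)=\exp(-\nabla^2F(m))$. We can therefore fix $r_0>0$ and $\theta<1$ such that the closed $r_0$-balls around the minima are disjoint and
$$|\Psi(a)-m|\le\theta|a-m|\qquad\text{for }|a-m|\le r_0.\tag{6}$$
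By the growth assumption on $\langle x,\nabla f(x)\rangle$, there is an integer $N$ with
$$|\Psi^N(a)|\le|a|/4+C\qquad\text{for all }a.\tag{7}$$

Put $o_k(h)=\inf_c\|h-c\|_{L^1[k,k+2]}$. By (5) and the definition of $I$, every path driven by $h$ satisfies
$$\Delta_k:=|\bar y_{k+1}-\Psi(\bar y_k)|\le C\,o_k(h),\qquad \sum_ko_k(h)^2\le C\,I(h).\tag{8}$$
If $I(h)<\infty$, then $\Delta_k\to0$ as $|k|\to\infty$, and (5) and (6) have the following consequences.

- **(P−)** If $|\bar y_k-m|\le r_0$ for all sufficiently negative $k$, then $y$ tends to $m$ at $-\infty$.
- **(P+)** If $|\bar y_k-m|\le r_0$ and $\Delta_j\le(1-\theta)r_0$ for all $j\ge k$, then $y$ tends to $m$ at $+\infty$.

**Lemma 6 (Trapping).** *Let $0<v<V(m)$ and $0<\rho\le r_0$. There is an integer $K\ge1$ with the following property. Suppose that $y$ is driven by $h$, that $I(h)\le v$, and that $|\bar y_k-m|\le r_0$ for $0\le k<K$. Then $|\bar y_k-m|>\rho$ for at most $K$ indices $k\ge0$.*

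*Proof.* Suppose that $(y^n,h^n)$ is a counterexample with $K=n$, for every $n$. Call $k\ge0$ *far* if $|\bar y^n_k-m|>r_0$, and *near* otherwise. By (6), each maximal run of far indices is preceded by a step with $\Delta_k>(1-\theta)r_0$. By (8), the number of runs is bounded uniformly in $n$.

On a run of near indices, (6) gives
$$\sum_k|\bar y^n_k-m|^2\le(1-\theta)^{-2}\Big(r_0^2+\sum_k\Delta_k^2\Big).$$
So only boundedly many near indices have $|\bar y^n_k-m|>\rho$. The number of far indices must therefore tend to infinity.

Pass to a subsequence along which, for some $i$, the length of the $i$-th far run tends to infinity (or is infinite), while the earlier far runs have bounded total length. Shift time so that the $i$-th run starts at $k=1$. The shift is at least $n-1$, and after it $|\bar y^n_0-m|\le r_0$.

By compactness and (5), a further subsequence converges in $L^1_{\rm loc}$ to a path $y$ driven by a control of cost at most $v$. This path has $|\bar y_k-m|\ge r_0$ for all $k\ge1$, and $|\bar y_k-m|\le r_0$ for all but finitely many $k\le0$. By (P−), it escapes from $m$. This contradicts $v<V(m)$. $\square$

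**Lemma 7 (Smooth escape controls).** *Let $m$ be a minimum, $v>V(m)$, $L\ge1$ and $a\in\mathbb R^d$. Each of the following can be achieved by the path with $\bar y_0=a$ driven by some $h\in C_c^\infty(1,\infty)$.*

*(i) The path tends to a minimum other than $m$.*

*(ii) It has $L$ consecutive block averages, at indices $k\ge0$, farther than $r$ from $m$, and $I(h)<v$.*

*(iii) Under (S), it tends to a minimum other than $m$, and $I(h)<v$.*

*Proof.* **Kicks.** Let $z$ be a critical point and $A=\nabla^2F(z)$. Fix a nonzero $\psi\ge0$ in $C_c^\infty(1,2)$. Start at $z$ and use the control $\psi(t)p$, where $p\in\mathbb R^d$. The derivative of $p\mapsto y(2)$ at $p=0$ is
$$-A\int\exp(-A(2-t))\,\psi(t)\,dt,$$
which is invertible. So controls of arbitrarily small cost, which we call kicks, send $z$ into any basin whose closure contains $z$.

**Reduction.** The uncontrolled path with $\bar y_0=a$ converges to a critical point. That point lies in the closure of some basin. By (5), a late kick makes the path converge to a minimum. If this minimum is not $m$, we are done.

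Otherwise, note that $\sqrt I$ is a translation-invariant seminorm, and that (i)–(iii) are stable under small changes of the starting point. It thus suffices to find a suitable $h\in C_c^\infty(\mathbb R)$ for the path that equals $m$ before the support of $h$, and to apply it late enough. For (i), we mollify the explicit control of A.5.1, taking another minimum as its target.

**Rough controls.** Take a path $y$ that escapes from $m$, driven by $h$ with $I(h)<v$. By (P+), $|\bar y_k-m|>r_0$ for all large $k$. So $y$ has the property in (ii).

By (7) and (8), the sequence $(\bar y_k)_{k\ge0}$ is bounded. Its set of limit points is closed and is mapped into itself by $\Psi$. It therefore contains a critical point $z\ne m$. Under (S), $z$ lies in the closure of the basin of some $m'\ne m$. Add a kick to $h$ at a late time $k$ at which $\bar y_k$ is close to $z$. By (5), (8) and (P+), the new path tends to $m'$, and its control still costs less than $v$. So it has the property in (iii).

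**Smoothing.** Let $(y,h)$ be either of these pairs. Choose $h_n\in C_c^\infty$ with $I(h_n-h)\to0$. Let $y^n$ be driven by $h_n$ and equal to $m$ before its support. By (8), there is $k_1$ such that $y^n$ has $\Delta_k\le(1-\theta)r_0$ for all $|k|\ge k_1$ and all large $n$. Hence $|\bar y^n_k-m|\le r_0$ for $k\le-k_1$. By (5) and (P−), the sequence $y^n$ is precompact in $L^1_{\rm loc}$, and each limit $\tilde y$ is driven by $h$ and tends to $m$ at $-\infty$.

The difference $e=y-\tilde y$ is absolutely continuous. Since $\nabla^3F$ is bounded,
$$\tfrac d{dt}|e|\le\big(-\lambda_0+C|y-m|+C|\tilde y-m|\big)|e|,$$
where $\lambda_0>0$ is the least eigenvalue of $\nabla^2F(m)$. So $|e_{k+1}|\le\exp(-\lambda_0/2)|e_k|$ for all sufficiently negative $k$. By (4), $e_k$ stays bounded as $k\to-\infty$, and therefore $e=0$.

Thus $y^n\to y$. Property (ii) passes to $y^n$ for large $n$. So does property (iii), by (P+). $\square$

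### A.3 Averaging

Fix an integer $T$, a radius $R$ and a compact set $\mathcal G\subset L^1[0,T]$. Let $\mathcal K$ be the set of paths on $[0,T]$ that are driven by some $g\in\mathcal G$ and have $|\bar y_0|\le R$. By (5), $\mathcal K$ is compact in $L^1$. For $u\in L^2[0,T]$, define
$$\mathcal D(u)=\sup_{y\in\mathcal K,\ t\le T}\left|\int_0^{[t]}\nabla f(y+u)-\int_0^t\nabla F(y)\right|+\max_{0\le k<T}|\bar u_k|.$$
This functional is $2\sqrt T$-Lipschitz on $L^2$, whatever $\mathcal K$ is.

**Lemma 8 (Averaging).**

*(a) Suppose that $W-g-u$ is constant on $[0,T]$, that $y\in\mathcal K$ is driven by $g$, and that $\bar y_0=\bar X_0$. Then*
$$\sup_{[0,T]}|X-y-u|+\max_{0\le k<T}|\bar X_k-\bar y_k|\le C_T\mathcal D(u).$$

*(b) There is $c=c(\sigma)>0$ such that, for fixed $n,\epsilon,T,R,\mathcal G$ and all small $H+\eta$,*
$$\mathbb P\big(\mathcal D(W-\Pi_nW)>\epsilon\big)\le\exp\Big(-\frac{c\,\epsilon^2}{T(\eta+H/n)}\Big).$$

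*(c) For each $\epsilon>0$ there is $c'>0$ such that $\mathbb P(\mathcal D(W-\bar W_0)>\epsilon)\le e^{-c'/(H+\eta)}$ for all small $H+\eta$.*

*The same statements hold on every window $[k,k+T]$ with integer $k\ge0$.*

*Proof.* (a) By (1), the function $e=X-y-u$ satisfies
$$e_t-e_0=-\int_0^{[t]}\nabla f(y+u+e)+\int_0^t\nabla F(y).$$
Also $|\bar e_0|=|\bar u_0|$. Apply (4) with $\delta=\mathcal D(u)$.

(b) Put $U=W-\Pi_nW$, so that $\bar U_k=0$. Since $\langle\phi,U\rangle=\langle\phi-\Pi_n\phi,W\rangle$, Lemma 5(a) bounds the covariance operator of $U$ by $\sigma_H^2(\eta+12H/n)$. If $t$ lies in the averaging interval $J$, each coordinate of $U_t$ has variance
$$\sigma_H^2\Big(n\int_J|[t]-[s]|^{2H}ds-\frac{n^2}2\iint_{J^2}|[s]-[s']|^{2H}ds\,ds'\Big).$$
This is bounded and tends to $\sigma^2/2$.

For fixed $y$ and $t$, the mean of $\int_0^{[t]}\nabla f(y+U)$ therefore tends to $\int_0^t\nabla F(y)$. Its variance tends to zero by Gaussian concentration. The difference of the two integrals is $2\Lambda$-Lipschitz in $y\in L^1$. For fixed $y$, its oscillation over time intervals of length $\delta$ is at most
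$$C\sup_{|J'|\le\delta+\eta}\int_{J'}(1+|y|)+\sqrt{\delta+\eta}\,\|U\|_2,$$
where $J'$ ranges over intervals, and $\mathbb E\|U\|_2$ is bounded. Finite nets in $\mathcal K$ and $[0,T]$ now give $\mathbb E\mathcal D(U)\to0$. Gaussian concentration applied to $\mathcal D$ proves (b).

(c) Write $W-\bar W_0=(W-\Pi_1W)+(\Pi_1W-\bar W_0)$. The second term consists of finitely many Gaussian variables, each of variance $O(H+\eta)$ by Lemma 5(a) with $\ell=T$. Use (b) and the Lipschitz property of $\mathcal D$. $\square$

**Proof of Theorem 1.** By Gronwall's inequality, $\mathbb E|\bar X_0|$ is bounded. Let $y$ be the uncontrolled path with $\bar y_0=\bar X_0$, and put $u=W-\bar W_0$. Apply Lemma 8 with $\mathcal G=\{0\}$ and $R$ arbitrarily large. It shows that $X-u-y\to0$ and $\bar X_k-\bar y_k\to0$ in probability, uniformly on bounded time intervals. At $t=0$ this gives $y_0-(x_0-u_0)\to0$. Hence
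$$X_t-\varphi_t(x_0-u_0)-u_t\to0\quad\text{in probability}.$$
The covariance of fBM gives $\operatorname{Cov}(u_t,u_s)\to\frac{\sigma^2}2\mathbf 1_{t=s}I_d$. This proves the first claim.

With probability arbitrarily close to one, $y_0$ lies in a fixed compact subset of the union of the basins. Then $\bar y_k$ comes within $r/2$ of the corresponding minimum after a bounded time. By (6), it never comes within $r_0$ of another minimum. The remaining claims follow, because basin boundaries have measure zero. $\square$

### A.4 Escape times

#### A.4.1 Lower bounds

**Theorem 2.** Use Lemma 8(a, c) with $T=2$ and $\mathcal G=\{0\}$, and take $R$ so large that $\{|x|\le R\}$ contains all the $r_0$-balls. By a union bound, there is $c>0$ such that, with probability tending to one,
$$|\bar X_{k+1}-\Psi(\bar X_k)|\le(1-\theta)r\qquad\text{for all }k\le e^{c/(H+\eta)}\text{ with }|\bar X_k|\le R.$$
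By (6), the averages then remain within $r$ of $m^*$ from $k_0$ until $e^{c/(H+\eta)}$. The inequality $\tau_L\le\tau_L'$ holds because the balls are disjoint.

**Theorem 3.** Fix a minimum $m$ and $0<v<V(m)$. Take $K$ from Lemma 6 with $\rho=r/2$. Put $T=K(K+2)$, and keep $R$ as above. Choose $\epsilon$ with $C_T\epsilon\le r/4$ in Lemma 8(a). Then choose $n$ so large that:

- $c\epsilon^2n/(2T)>v/\sigma^2$, with $c$ from Lemma 8(b);
- if $I(h)\le v$, then replacing $h$ by $\Pi_nh$ while keeping $\bar y_0$ changes each of $\bar y_1,\dots,\bar y_{T-1}$ by at most $r/4$.

The second requirement can be met by (2) and (5).

Let $\mathcal S$ be the space of mean-zero functions on $[0,T]$ that are constant on each interval $[j/n,(j+1)/n)$. Let $\Sigma$ be the positive definite operator on $\mathcal S$ with $\langle\phi,\Sigma\phi\rangle=q(\phi)$. Define the compact set
$$\mathcal G=\{g\in\mathcal S:\tfrac12\langle g,\Sigma^{-1}g\rangle\le v\}.$$
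For $g=\Sigma\phi\in\mathcal G$, define $h\in L^2(\mathbb R)$ by $\hat h=\pi\hat\phi/|\omega|$. Then $I(h)=q(\phi)/2\le v$, and $\langle\psi,h\rangle=\langle\psi,g\rangle$ for all $\psi\in\mathcal S$. So every $g\in\mathcal G$ equals $\Pi_nh$ on $[0,T]$, up to a constant, for some $h$ of cost at most $v$.

Let $g^W=\Pi_nW-\frac1T\int_0^TW\in\mathcal S$. Call the window $[0,T]$ *good* if
$$g^W\in\mathcal G\qquad\text{and}\qquad\mathcal D(W-\Pi_nW)\le\epsilon,$$
and define good windows $[k,k+T]$ by shifting. By Lemma 5(b), $g^W$ has covariance $\sigma^2H(\Sigma+o(1))$. Eventually $\eta\le H/n$. The chi-square tail bound and Lemma 8(b) therefore give
$$\mathbb P(\text{a given window is not good})\le\exp\Big(-\frac{v-o(1)}{\sigma^2H}\Big).$$
For any $0<v'<v$, with probability tending to one, all windows with $k\le e^{v'/(\sigma^2H)}$ are good.

Call $k$ *settled* if $\bar X_k,\dots,\bar X_{k+K-1}$ are within $r$ of $m$. Suppose that $k$ is settled and $[k,k+T]$ is good. By our choices, there is a path $y$, driven by a control of cost at most $v$, with $|\bar X_{k+j}-\bar y_j|\le r/2$ for $0\le j<T$. Since $3r/2\le r_0$, Lemma 6 applies to $y$. So at most $K$ of these $T$ averages of $X$ are farther than $r$ from $m$.

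The last $K(K+1)$ indices of the window form $K+1$ runs of length $K$. One of them contains no such average, so it starts at a settled index $k'>k$. At most $K$ averages between $k$ and $k'$ are farther than $r$ from $m$.

On $\{m^*=m\}$, the lower bound of Theorem 2 shows that $k_0$ is settled, except with vanishing probability. Induction gives $\tau_L\ge e^{v'/(\sigma^2H)}$ for all $L>K$. We choose $v'>V(m)-\delta$, and take $L_0$ larger than the values of $K$ for all minima. $\square$

#### A.4.2 Upper bounds

Fix a minimum $m$ and an integer $L$. The *target* is a run of $L$ averages farther than $r$ from $m$ when we bound $\tau_L$. It is a run of $L$ averages within $r$ of another minimum when we bound $\tau'_L$. We extract independent attempts to reach the target from the correlated noise.

**Step 1: confinement.** Apply the proof of Lemma 8(a) on $[k,k+N+1]$, with $\mathcal K$ replaced by the single uncontrolled path whose first average is $\bar X_k$. Put $Z_k=\|W-\bar W_k\|_{L^2[k,k+N+1]}$. Since $|\nabla f(y+u)-\nabla F(y)|\le C(1+|u|)$, we obtain
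$$|\bar X_{k+N}-\Psi^N(\bar X_k)|\le C(1+Z_k+\eta|\bar X_k|).$$
Here $\mathbb EZ_k\le C$, and $\operatorname{Var}Z_k\le C(H+\eta)$ by Lemma 5(a) and concentration. For small $\eta$, (7) gives
$$|\bar X_{k+N}|\le\tfrac12|\bar X_k|+C+C|Z_k-\mathbb EZ_k|.$$
Iterating and using Markov's inequality, we find a fixed $R$ such that
$$\mathbb P(|\bar X_{jN}|>R)\le C\big(2^{-j}+\sqrt{H+\eta}\big)\qquad\text{for all }j.\tag{9}$$

**Step 2: finitely many controls.** Use Lemma 7(i) for Theorem 2. For Theorem 3, fix $v>V(m)$ and use Lemma 7(ii) or (iii). By (5), each control works on a neighborhood of its starting point. By compactness, there are controls $h_1,\dots,h_p$, an integer $T$ and $\epsilon>0$ with the following property. For every $|a|\le R$, one of these controls, denoted $h_{i(a)}$, drives the path with $\bar y_0=a$ to the target before time $T$, and this remains true if each average is moved by at most $\epsilon$. We take $i(a)$ measurable.

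For Theorem 2, the controls do not depend on $L$, and we put $v=\max_iI(h_i)$. Let $\mathcal E$ be the span of the controls. The form $I$ is positive definite on $\mathcal E$. We may enlarge $T$, and we take it to be a multiple of $N$ with all supports contained in $(1,T/2)$.

**Step 3: an independent component of the noise.** Fix $\delta'\in(0,1]$. Consider finite sums $g=\sum_{j\ge0}g_j(\cdot-jT)$ with $g_j\in\mathcal E$. Let $\mu$ be a finitely supported $\mathbb R^d$-valued measure on the grid, or on $[0,\infty)$ if $\eta=0$. We claim that, for $T$ large and $H+\eta$ small,
$$\gamma\Big(\int g\cdot d\mu\Big)^2\le2\sum_jI(g_j)\ \operatorname{Var}\int W\cdot d\mu,\qquad
\gamma=\begin{cases}\sigma^2H/(1+\delta'),&\eta<H,\\ c_{\mathcal E}\,\eta,&\eta\ge H,\end{cases}\tag{10}$$
where $c_{\mathcal E}>0$ does not depend on $T$. Since $g(0)=W_0=0$, we may add an atom at $0$ and assume that $\mu$ has total mass zero.

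If $\eta\ge H$, then $\eta^{2H}\ge e^{-2/e}$ and $\sum_i|g(i\eta)|^2\le C_{\mathcal E}\,\eta^{-1}\sum_jI(g_j)$. The claim follows from Cauchy–Schwarz and Lemma 5(c).

If $\eta<H$, we use the spectral formula
$$\operatorname{Var}\int B^H\cdot d\mu=c_H\int|\hat\mu|^2|\omega|^{-1-2H}d\omega,\qquad c_H=\frac{\Gamma(1+2H)\sin\pi H}{2\pi}\sim\frac H2.$$
By Cauchy–Schwarz,
$$\Big(\int g\cdot d\mu\Big)^2\le\frac{I_H(g)}{c_H}\operatorname{Var}\int B^H\cdot d\mu,$$
where
$$I_H(g)=\frac1{4\pi^2}\int|\omega|^{1+2H}|\hat g|^2d\omega=\frac{1+o(1)}{4\pi^2}\iint\frac{|g(t)-g(s)|^2}{|t-s|^{2+2H}}\,ds\,dt.$$
Expand this quadratic form. Since $\mathcal E$ is finite-dimensional, the diagonal terms are $(1+o(1))I(g_j)$ uniformly. The supports of the translates are separated, so the $(i,j)$ cross term is at most $C_{\mathcal E}(T|i-j|)^{-2}\sqrt{I(g_i)I(g_j)}$. For $T$ large and $H$ small, $I_H(g)\le(1+\delta'/2)\sum_jI(g_j)$. This proves (10).

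Put $J=\lceil e^{(v+\delta')/\gamma}\rceil$. Let $\zeta_j$, $J\le j<2J$, be independent Gaussian elements of $\mathcal E$ with density proportional to $e^{-I/\gamma}$. The variance of $\sum_j\int\zeta_j(\cdot-jT)\cdot d\mu$ is the supremum of the left side of (10) over sums $g$ with these indices and $2\sum_jI(g_j)=1$. So the covariance of $W$ dominates that of $\sum_j\zeta_j([\cdot]-jT)$. We can therefore realize $W$ as
$$W_t=W'_t+\sum_{J\le j<2J}\zeta_j([t]-jT),$$
where the Gaussian process $W'$ is independent of $(\zeta_j)$. If $\eta=0$, then $W'$ has a continuous version, because its increment variances are bounded by those of $W$.

**Step 4: repeated attempts.** Define $\mathcal D$ with $\mathcal G=\{h_1,\dots,h_p\}$. Call $j$ *ready* if
$$|\bar X_{jT}|\le R\qquad\text{and}\qquad\mathcal D\big(W'_{jT+\cdot}-\bar W'_{jT}\big)\le\frac{\epsilon}{2C_T}.$$
Since $\zeta_j\to0$ in probability, (9) and Lemma 8(c) show that $\mathbb P(j\text{ is ready})\to1$, uniformly in $J\le j<2J$. By Markov's inequality, at least $J/2$ indices are ready with probability tending to one.

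Call a ready index $j$ *successful* if $I(\zeta_j-h_i)\le\epsilon'$, where $i=i(\bar X_{jT})$. On the window of a successful index, $W$ equals $h_i+u$ up to a constant, with
$$u=W'_{jT+\cdot}-\bar W'_{jT}+\zeta_j([\cdot])-h_i.$$
For small fixed $\epsilon'$ and small $\eta$, we have $\mathcal D(u)\le\epsilon/C_T$. By Lemma 8(a), $X$ reaches the target in this window.

Elements of $\mathcal E$ vanish on $(-\infty,1]$. Hence $\bar X_{jT}$ and the readiness of $j$ are determined by $W'$ and $(\zeta_l)_{l<j}$, and $\zeta_j$ is independent of these. By the Gaussian shift formula, symmetry and Jensen's inequality, a ready index succeeds with conditional probability at least
$$e^{-I(h_i)/\gamma}\,\mathbb P(I(\zeta_j)\le\epsilon')\ge\tfrac12e^{-v/\gamma}.$$
Revealing the $\zeta_j$ in order, we obtain
$$\mathbb P(\text{at least $J/2$ indices are ready and none succeeds})\le\big(1-\tfrac12e^{-v/\gamma}\big)^{J/2}\to0.$$

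So, with probability tending to one, the target is reached between the times $JT$ and $2JT$. This holds for each of the finitely many minima $m$, and $k_0$ is bounded in probability. The upper bound of Theorem 2 follows from $\gamma\ge c(H+\eta)$. That of Theorem 3 follows by taking $v$ close to $V(m)$ and $\delta'$ small. $\square$

### A.5 The barrier

This section proves Theorem 4 and does not use A.2–A.4.

If $y$ is driven by $h$ for $F$, then $y(c\,\cdot)$ is driven by $h(c\,\cdot)$ for $cF$. Since $I(h(c\,\cdot))=I(h)$, the barrier is invariant under $F\mapsto cF$. Similarly, dilating space by a factor $w$ multiplies the barrier by $w^2$. We may thus assume that $m=0$ and $w=\lambda=1$. The Lipschitz constant of $\nabla F$ is then at most $\kappa=\Lambda/\lambda\ge1$, computed with the original parameters.

#### A.5.1 Upper bound

Let $a$ be the endpoint of the segment in Definition 3, and put $S=5\beta$. For $|x|\le1$, define a path $y^x$ on $[0,S+3]$ as follows. It moves from $0$ to $x$, waits at $x$ for a time $S$, returns to $0$, and moves to $a$. Each of the three moves is linear and takes unit time. The control that produces this path is
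$$h^x(t)=y^x(t)+\int_0^t\nabla F(y^x).$$

We choose $x$ so that this control returns to zero. The vector $h^x(S+3)$ is continuous in $x$ and differs from $S\nabla F(x)$ by at most $4\beta$. Thus
$$\langle x,h^x(S+3)\rangle\ge S-4\beta>0\qquad\text{for }|x|=1.$$
By Brouwer's theorem, $h^x(S+3)=0$ for some $x$.

Extend this control by zero. It is supported in $[0,S+3]$ and is $2\beta$-Lipschitz, so $I(h^x)\le C_\beta$. The driven path equals $0$ for $t\le0$ and follows the gradient flow from $a$ after time $S+3$. It therefore escapes. The construction applies to any target $a$ once $\beta$ is large enough, which is how it is used in Lemma 7. $\square$

#### A.5.2 Lower bound

Let $y$ escape from $0$, driven by $h$ with $I(h)<\infty$. Put
$$u(t)=h(t)-\int_{t-1}^th,\qquad \tilde u(t)=h(t)-h(t-1),\qquad\nu=|u|+|\tilde u|.$$
We first recall the critical Sobolev estimate (cf. [15]):
$$\|\nu\|_{L^p}\le C_0\sqrt{p\,I(h)}\qquad\text{for }p>2,\tag{11}$$
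with an absolute constant $C_0$. By density, it suffices to treat $h\in C_c^\infty$. The Fourier multipliers that define $u$ and $\tilde u$ are bounded by $2\min(|\omega|,1)$. Hence $\int(1+|\omega|)|\hat u|^2\le CI(h)$, and likewise for $\tilde u$. The Hausdorff–Young and Hölder inequalities, together with $\int(1+|\omega|)^{-p/(p-2)}d\omega=p-2$, give (11).

The path $z=y-u$ is locally absolutely continuous and satisfies
$$\dot z=-\nabla F(z+u)+\tilde u.$$
As $t\to-\infty$, we have $\int_t^{t+1}(|z|+|\dot z|)\to0$, so $z(t)\to0$. While $|z|\le\frac12$, we have $\frac d{dt}|z|\le-|z|+\kappa\nu$. If $|z|$ never reached $\frac12$, then (11) would force $z$, and hence $y$, to tend to $0$ at $+\infty$. Therefore $z$ crosses the annulus $\frac14\le|z|\le\frac12$ outwards.

Put $\alpha=1/(128\beta)$. There are two cases in this annulus.

- If $\nu\le\alpha$, then $\frac18\le|z+u|\le1$. Hence $\langle z,\dot z\rangle\le-|z+u|^2+\beta\alpha+\alpha\le0$.
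- If $\nu>\alpha$, then $|\dot z|\le\kappa(\frac12+\nu)+\nu\le\kappa\nu/\alpha\le\kappa(\nu/\alpha)^p$.

The crossing thus requires
$$\frac14\le\kappa\int(\nu/\alpha)^p\,dt\le\kappa\Big(\frac{C_0\sqrt{p\,I(h)}}\alpha\Big)^p.$$
Take $p=3+\log\kappa$, so that $1/(4\kappa)\ge e^{-p}$. Then
$$I(h)\ge\frac{\alpha^2}{e^2C_0^2\,(3+\log\kappa)}\ge\frac{c_\beta}{\log(2\kappa)}.\qquad\square$$
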